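\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[round]{natbib}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ls}{\mathcal{L}}
\newcommand{\dout}{\delta_{\mathrm{out}}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}

\title{Proving PolyStep Stationarity via a Single Mean-Square Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
PolyStep trains networks with discontinuous losses by moving parameter
blocks along softmax-weighted probe directions. Its main guarantee, due to
\citet{le2026}, bounds the expected squared gradient of a smoothed loss by
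an $O(T^{-1/2})$ term and a bias floor. We give a shorter, self-contained
proof that uses only elementary calculus and the Cauchy--Schwarz inequality.
Writing the costs as log-weights turns the softmax error into an exact
identity. The gradient formula for the smoothing kernel, applied to linear
functions, supplies its own constant. Measuring every error in one $L^2$
norm then reduces the theorem to a quadratic inequality in a single number.
The proof recovers the full statement with a smaller floor, and it needs
the almost-sure saturation hypotheses only in mean square.
\end{abstract}

\section{Introduction}

When a network contains thresholds or quantizers, its derivatives may say
nothing about how to lower its loss. PolyStep \citep{le2026} therefore works
from loss values alone. It splits the parameters into blocks, probes each
block along the vertices of a randomly rotated polytope, and steps toward a
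softmax-weighted average of those vertices.

The main guarantee for the method concerns bounded measurable losses
\citep[Theorem~4.8]{le2026}. At a randomly selected iterate, the expected
squared gradient of a smoothed loss is at most $O(T^{-1/2})$ plus an explicit
floor. The existing proof passes through a Sobolev regularity lemma, a polar
integration, an expansion of the softmax quotient, and a descent inequality
that carries six error quantities for every block and step. We ask:
\emph{how much of this work does the bound require?}

Our proof consists of two short lemmas and one estimate. It makes three
simplifications:
\begin{itemize}[nosep,leftmargin=1.2em]
\item We express both the softmax direction and its linearization through
the log-weights. Subtracting the two expressions gives the error exactly,
so there is no quotient to expand (Section~\ref{sec:softmax}).
\item We obtain the smoothing identity, its constant, and the required
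regularity from ordinary differentiation under the integral sign. Sobolev
estimates and the computation of the kernel's mass drop out
(Section~\ref{sec:smoothing}).
\item We average over steps, blocks, and randomness before estimating the
bias. One triangle inequality then replaces the per-block error recursion
(Section~\ref{sec:stationarity}).
\end{itemize}

No result of \citet{le2026} is assumed. We do keep its outline, in which
the mean update is a biased gradient of a smoothed loss, and
Section~\ref{sec:related} lists the steps that we share with it.
Appendix~\ref{app:companions} derives its three companion theorems from the
same calculations.

\section{Problem Setting}\label{sec:setting}

Let $\Ls:\R^d\to\R$ be bounded and Borel measurable. The search variable
$x\in\R^{Pd_p}$ has $P$ blocks of dimension $d_p\geq2$. It determines the
parameters and the loss through
\[
 \theta(x)=\theta_{\mathrm{ref}}+\Pi x,\qquad \Pi^\top\Pi=I,\qquad
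 f(x)=\Ls(\theta(x)).
\]
The map $\iota_i$ embeds $\R^{d_p}$ as block $i$, and $\nabla_i$ is the
gradient in that block. Dropping a block index means stacking, as in
$D=(D_1,\ldots,D_P)$. Unmarked norms are Euclidean or operator norms.
We write $\E_t$ for expectation given the history before step $t$. This
history includes the initialization, which may be random.

\section{Algorithm}\label{sec:algorithm}

Fix unit vectors $v_1,\ldots,v_V\in\R^{d_p}$ with sum zero, a temperature
$\varepsilon>0$, a probe multiplier $r_p>0$, a probe count $K\geq1$, and
deterministic step multipliers $r_t>0$. Let $q$ be a probability density
supported in $[-\eta_{\max},\eta_{\max}]$, where $0<\eta_{\max}<1$.

Step $t$ draws a minibatch loss $f_t$, Haar rotations
$R_1,\ldots,R_P\in\mathrm{SO}(d_p)$, a probe jitter $\eta\sim q$, and step
jitters $\eta_1,\ldots,\eta_P\sim q$. With $u_{iv}=R_iv_v$ and
$\rho_k=r_p\varepsilon k/(K+1)$, it computes
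\begin{equation}\label{eq:costs}
 C_{iv}=\frac1K\sum_{k=1}^K f_t\big(x_t+(1+\eta)\rho_k\iota_iu_{iv}\big),
 \qquad
 p_{iv}=\frac{e^{-C_{iv}/\varepsilon}}{\sum_we^{-C_{iw}/\varepsilon}},
 \qquad
 D_i=\sum_vp_{iv}u_{iv},
\end{equation}
and moves to
\[
 x_{t+1}=x_t+r_t\varepsilon\sum_i(1+\eta_i)\,\iota_iD_i.
\]
Note that $\|D_i\|\leq1$. The hypotheses of the theorem involve the
\emph{linear direction}, the \emph{relative spread}, and the
\emph{saturation indicator} of each block:
\[
 h_i=-\frac1{V\varepsilon}\sum_vC_{iv}u_{iv},\qquad
 s_i=\frac{\max_vC_{iv}-\min_vC_{iv}}{\varepsilon},\qquad
 \chi_i=\mathbf 1\{s_i>1\}.
\]
Their dependence on $t$ is left implicit. Products with $\chi$ are taken
block by block, so $\chi h=(\chi_ih_i)_i$.

\section{Theoretical Analysis}\label{sec:theory}

We first compare the softmax direction with the linear direction, and then
identify the mean of the linear direction. The theorem follows by measuring
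the remaining differences in a common norm.

\subsection{From Softmax Weights to the Linear Direction}\label{sec:softmax}

Because the directions sum to zero, adding a constant to their coefficients
has no effect. We use this freedom once in $D_i$ and once in $h_i$.

\begin{lemma}[Exact softmax error]\label{lem:softmax}
With $z_v=\log(Vp_{iv})$,
\begin{equation}\label{eq:softmax}
 D_i-h_i=\frac1V\sum_v\big(e^{z_v}-1-z_v\big)u_{iv},
 \qquad\text{and}\qquad
 \|D_i-h_i\|\leq\min\{s_i,s_i^2\}.
\end{equation}
\end{lemma}

\begin{proof}
Up to a constant independent of $v$, we have $z_v=-C_{iv}/\varepsilon$.
Hence $h_i=V^{-1}\sum_vz_vu_{iv}$, while
$D_i=V^{-1}\sum_v(e^{z_v}-1)u_{iv}$. Subtraction gives the identity.
The numbers $e^{z_v}$ have mean one, so $\min z\leq0\leq\max z$ and
$|z_v|\leq s_i$. The coefficients $e^{z_v}-1-z_v$ are nonnegative, and
their mean is $-V^{-1}\sum_vz_v\leq s_i$. If $s_i\leq1$, each is at most
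$z_v^2\leq s_i^2$.
\end{proof}

\subsection{The Gradient Behind the Linear Direction}\label{sec:smoothing}

Let $Y=(1+\eta)\rho_ku_{iv}$ be a probe displacement, where $k$ is uniform on
$\{1,\ldots,K\}$ and $k,\eta,R_i$ are independent. Its direction is uniform
on the unit sphere, whose area we denote by $\omega$. For every $i$ and $v$,
its density is therefore $\psi(\|y\|)$, where
\[
 \psi(\rho)=\frac1{K\omega\rho^{d_p-1}}\sum_{k=1}^K
            \frac1{\rho_k}\,q\Big(\frac{\rho}{\rho_k}-1\Big).
\]
This profile vanishes near zero and beyond $\dout=(1+\eta_{\max})\rho_K$.
Following \citet{le2026}, define
\[
 m(y)=\int_{\|y\|}^\infty\psi(\rho)\,\mathrm d\rho,\qquad
 Z=\int m,\qquad
 c=\frac{\E\|Y\|}{d_p\varepsilon}=\frac{r_p\,\E[1+\eta]}{2d_p}.
\]
Let $U=(U_1,\ldots,U_P)$ have independent blocks with density $m/Z$, and put
$U_{-i}=U-\iota_iU_i$. Each block is symmetric and has length at most
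$\dout$. The joint smoothing, the block smoothings, and their gradients are
\[
 F(x)=\E f(x+U),\qquad F_i(x)=\E f(x+\iota_iU_i),\qquad
 g=\nabla F,\qquad \Phi_i=\nabla_iF_i.
\]
In the notation of \citet{le2026}, $F(x)=\Ls_\delta(\theta(x))$. Since $\Pi$
is an isometry, $\|g(x)\|=\|\nabla_{\mathcal S}\Ls_\delta(\theta(x))\|$.

\begin{lemma}[Smoothed gradients]\label{lem:smoothing}
If $q\in C^1(\R)$, then $F$ is $C^2$, each $\Phi_i$ exists and is bounded,
and for every $x$,
\begin{equation}\label{eq:gradients}
 \E\Big[f(x+\iota_iY)\frac{Y}{\|Y\|}\Big]=c\varepsilon\,\Phi_i(x),
 \qquad
 g_i(x)=\E\,\Phi_i(x+U_{-i}).
\end{equation}
\end{lemma}

\begin{proof}
The kernel $m$ has compact support and is constant near zero. Elsewhere
$\nabla m(y)=-\psi(\|y\|)\,y/\|y\|$, so $m$ is $C^2$. For locally bounded
measurable $\varphi:\R^{d_p}\to\R$, differentiating
$\int\varphi(y)m(y-a)\,\mathrm dy$ under the integral sign gives
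\begin{equation}\label{eq:stein}
 \nabla_a\int\varphi(a+y)\,m(y)\,\mathrm dy
 =\E\Big[\varphi(a+Y)\frac{Y}{\|Y\|}\Big].
\end{equation}
Set $a=0$. For $\varphi(y)=y_j$, the $j$th component reads
$Z=\E[Y_j^2/\|Y\|]$, and summing over $j$ gives $Z=c\varepsilon$. The choice
$\varphi(y)=f(x+\iota_iy)$ now gives the first identity and shows that
$\Phi_i$ is bounded. We may therefore differentiate
$F(x)=\E F_i(x+U_{-i})$ in block $i$, which gives the second. Finally, $F$
is $C^2$ because the density of $U$ is $C^2$ with compact support.
\end{proof}

\subsection{Stationarity from a Single Norm}\label{sec:stationarity}

Fix a horizon $T\geq1$ and let $S_T=\sum_{t<T}r_t$. Together with
Sections~\ref{sec:setting} and~\ref{sec:algorithm}, the following conditions
restate Assumption~1 of \citet{le2026}, and the constants that accompany it,
in search coordinates.

\begin{assumption}\label{asm:main}
For all blocks $i$ and steps $t<T$:
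\begin{enumerate}[label=(\alph*),leftmargin=2em]
\item \emph{Jitter.} The density $q$ is symmetric and belongs to
$W^{2,1}(\R)$. In particular, $q$ has a $C^1$ version, $\E\eta=0$, and
$c=r_p/(2d_p)$.
\item \emph{Sampling.} Given the history, the minibatch, rotations, and
jitters are independent and have the stated laws. The loss $f_t$ is jointly
measurable in the point and the batch, is bounded by a deterministic
constant wherever it can be probed, and satisfies $\E_tf_t=f$.
\item \emph{Regularity.} The field $\Phi_i$ is $\Lambda_\delta$-Lipschitz in
block $i$, and the off-block-diagonal part of $\nabla^2F$ has norm at most
$\Lambda_\times$. The iterates stay in a compact set almost surely. Within
distance $\sqrt P\,\dout$ of that set, $\Phi_i$ is $C^2$ in the other blocks,
with second derivative of norm at most $\Lambda_3$.
\item \emph{Saturation.} For constants $\bar q,\bar\sigma\geq0$ and
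$0\leq\bar\pi<1$,
\[
 \E_t[(1-\chi_i)s_i^2]\leq\bar q,\qquad
 \|\E_t[\chi_ih_i]\|\leq\bar\pi\,\|\E_th_i\|
 \qquad\text{almost surely},
\]
and $\sum_{t<T}r_t\,\E\sum_i\chi_i\leq P\bar\sigma S_T$.
\end{enumerate}
\end{assumption}

The bound has a term that decreases with the horizon and a term that does
not. Put $A_0=\E F(x_0)-\inf\Ls$ and
$H_0=\tfrac12(\Lambda_\delta+\Lambda_\times)(1+\eta_{\max})^2P\varepsilon^2$,
and define
\[
 \Gamma_T=\frac{A_0+H_0\sum_{t<T}r_t^2}{c\varepsilon S_T},
 \qquad
 \beta=\sqrt P\,\Big(\frac{\bar q}{c}+\frac{\sqrt{\bar\sigma}}{c}
          +(P-1)\Lambda_3\dout^2\Big).
\]
The floor constant $B$ of \citet{le2026} uses $\kappa_0=3e/2>1$, so
Cauchy--Schwarz gives
\[
 \beta^2\leq B:=\frac{3\kappa_0^2P\bar q^{\,2}}{c^2}
       +\frac{3P\bar\sigma}{c^2}+3P(P-1)^2\dout^4\Lambda_3^2.
\]
Replacing $\beta^2$ by $B$ in the next statement gives exactly Theorem~4.8
of that paper.

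\begin{theorem}[Finite-horizon stationarity]\label{thm:main}
Suppose Assumption~\ref{asm:main} holds, and draw $\tau$ independently of the
run with $\Pr(\tau=t)=r_t/S_T$ for $t<T$. Then
\begin{equation}\label{eq:main}
 \E\|g(x_\tau)\|^2\leq\frac{2\Gamma_T}{1-\bar\pi}
                    +\frac{\beta^2}{(1-\bar\pi)^2}.
\end{equation}
For $r_t=a/\sqrt T$ with $a>0$, we have
$\Gamma_T=(A_0+H_0a^2)/(c\varepsilon a\sqrt T)$. The first term is then
$O(T^{-1/2})$ if the constants are uniform in $T$.
\end{theorem}

\begin{proof}
Give bounded sequences of random vectors the inner product
\[
 \langle X,X'\rangle_\tau=\frac1{S_T}\sum_{t<T}r_t\,\E\langle X_t,X'_t\rangle
\]
and the associated norm $\|\cdot\|_\tau$. We regard $g(x_t)$, $\Phi(x_t)$,
$\E_tD$, and similar quantities as sequences in $t$. The left side of
Eq.~\ref{eq:main} is $G^2$, where $G=\|g\|_\tau<\infty$. Let
$b=g+c^{-1}\E_tD$ be the bias of the update.

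\emph{Descent.} By Eq.~\ref{eq:gradients}, $g_i$ is an average of translates
of $\Phi_i$. The diagonal blocks of $\nabla^2F$ thus have norm at most
$\Lambda_\delta$, and $\|\nabla^2F\|\leq\Lambda_\delta+\Lambda_\times$.
The step jitters are centered and independent of $D$, so Taylor's theorem
gives
\[
 \E_tF(x_{t+1})\leq F(x_t)+r_t\varepsilon\langle g(x_t),\E_tD\rangle+H_0r_t^2.
\]
Taking expectations, summing, and using $F\geq\inf\Ls$ yields
$\langle g,g-b\rangle_\tau\leq\Gamma_T$. By Cauchy--Schwarz,
\begin{equation}\label{eq:descent}
 G^2\leq\Gamma_T+G\,\|b\|_\tau.
\end{equation}

\emph{Bias.} By (b) and Fubini's theorem, we may replace $f_t$ by $f$ in
$\E_th$. Applying the first identity in Eq.~\ref{eq:gradients} to each
vertex then gives $\E_th=-c\Phi$. Hence
\begin{equation}\label{eq:bias}
 b=(g-\Phi)+\frac1c\E_t[(1-\chi)(D-h)]+\frac1c\E_t[\chi D]-\frac1c\E_t[\chi h].
\end{equation}
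Since $\E U_{-i}=0$ and $\|U_{-i}\|^2\leq(P-1)\dout^2$, Taylor's theorem in
the second identity of Eq.~\ref{eq:gradients} bounds the first term:
\[
 \|g-\Phi\|_\tau\leq w:=\tfrac12\sqrt P\,(P-1)\Lambda_3\dout^2.
\]
Each remaining term is controlled by one condition in (d):
\begin{align*}
 \|\E_t[(1-\chi)(D-h)]\|_\tau&\leq\sqrt P\,\bar q
   &&\text{by Lemma~\ref{lem:softmax}},\\
 \|\E_t[\chi D]\|_\tau&\leq\|\chi D\|_\tau\leq\sqrt{P\bar\sigma}
   &&\text{by Jensen's inequality and }\|D_i\|\leq1,\\
 \|\E_t[\chi h]\|_\tau&\leq\bar\pi c\,\|\Phi\|_\tau\leq\bar\pi c\,(G+w)
   &&\text{since }\E_th=-c\Phi.
\end{align*}
Adding the four bounds and using $1+\bar\pi\leq2$ gives
$\|b\|_\tau\leq\bar\pi G+\beta$. Eq.~\ref{eq:descent} becomes
\begin{equation}\label{eq:quadratic}
 (1-\bar\pi)\,G^2\leq\Gamma_T+\beta G.
\end{equation}
The inequality $2\beta G\leq(1-\bar\pi)G^2+\beta^2/(1-\bar\pi)$ now gives
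Eq.~\ref{eq:main}.
\end{proof}

\paragraph{Strength and scope.}
The original theorem is now proved in full. The same proof also allows the
saturation conditions to fail on individual blocks, steps, and sample paths.
We record this together with a further reduction of the softmax constant.

\begin{corollary}[Mean-square hypotheses]\label{cor:mean-square}
Theorem~\ref{thm:main} remains true if the two almost-sure conditions in
Assumption~\ref{asm:main}(d) are replaced by
\begin{equation}\label{eq:weak}
 \big\|\big(\E_t[(1-\chi_i)s_i^2]\big)_i\big\|_\tau\leq\sqrt P\,\bar q,
 \qquad
 \|\E_t[\chi h]\|_\tau\leq\bar\pi\,\|\E_th\|_\tau.
\end{equation}
Moreover, $\bar q$ may be replaced by $\bar q/8$ in the definition of $\beta$.
\end{corollary}

\begin{proof}
The proof above uses those two conditions only through Eq.~\ref{eq:weak}.
Hoeffding's lemma states that $\log\E e^X\leq\E X+s^2/8$ when $X$ lies in an
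interval of length $s$ \citep{hoeffding1963}. Take $X=z_v$ with $v$ uniform.
The mean coefficient in Eq.~\ref{eq:softmax} is then
$-\E X\leq s_i^2/8$, so $\|D_i-h_i\|\leq s_i^2/8$.
\end{proof}

The last statement divides the first term of $B$ by
$(8\kappa_0)^2\approx1064$.

\section{Related Work}\label{sec:related}

\paragraph{Analyses of PolyStep.}
The closest work is \citet{le2026}, which builds on the Sinkhorn Step
\citep{le2023}. The algorithm, the kernel $m$, the hypotheses, and the form of
the bound all come from that paper. We also retain three of its observations,
each proved again above: $\nabla m$ produces the probe average, a Taylor
expansion compares $g$ with $\Phi$, and saturated rows can be separated from
the others. Its Appendix~C.5 notes that the saturated mass enters the descent
sum with squared-gradient weights, and imposes a condition at every step for
that reason. Eq.~\ref{eq:weak} is an averaged condition with weights of this
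kind.

\citet{nguyen2026} carry the analysis over to decision-focused learning and to
momentum. Their Lemma~7 already gives a global bound on the softmax
remainder, by interpolating between uniform and softmax weights. We claim no
novelty for the existence of such a bound. Lemma~\ref{lem:softmax} replaces
the interpolation by a subtraction. Its coefficients are the familiar
nonnegative terms $y-1-\log y$ of a Kullback--Leibler divergence, also used
as an estimator by \citet{schulman2020}.

\paragraph{Smoothing and biased gradients.}
Minimizing a discontinuous function through its local averages is classical
\citep{ermoliev1995}. Eq.~\ref{eq:stein} is a radial mixture of the
sphere-to-ball formula of \citet{flaxman2005}. Tail integrals play a similar
role in Stein identities for elliptical laws \citep{landsman2008}, and
finding the constant in such an identity from linear test functions is a
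standard device. The random output index goes back to \citet{ghadimi2013}.
Stochastic gradient methods with relative and absolute bias are analyzed by
\citet{ajalloeian2020} and surveyed by \citet{demidovich2023}.
Eq.~\ref{eq:descent} is the usual telescoping argument from that literature,
with Cauchy--Schwarz applied after the summation.

\section{Discussion}

\subsection{What the Proof Removes}

Table~\ref{tab:comparison} compares the two complete arguments, including the
parts of the original that appear in its Theorem~4.5 and Appendices~C.1
and~C.2. Two choices account for most of the difference. Centering the logits
at their mean leaves a softmax denominator to be estimated, whereas
normalizing their exponentials makes that denominator equal to $V$.
Completing a square in each block creates squared errors that must be bounded
and averaged again, whereas the errors in Eq.~\ref{eq:bias} are added directly
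in the norm that the theorem concerns.

\begin{table}[ht]
\centering\small
\caption{Steps of the original proof and their replacements.}
\label{tab:comparison}
\begin{tabular}{@{}p{0.15\linewidth}p{0.44\linewidth}p{0.34\linewidth}@{}}
\toprule
Step & \citet{le2026} & This paper\\
\midrule
Softmax error & Expand numerator and denominator, then estimate the quotient
coordinatewise & Exact identity (Eq.~\ref{eq:softmax})\\
\addlinespace
Regularity & Sobolev lemma for the kernel and differentiation of translations
in $L^1$ & The kernel is $C^2$ with compact support\\
\addlinespace
Kernel mass & Polar coordinates and integration by parts
& Substitute $y_j$ in Eq.~\ref{eq:stein}\\
\addlinespace
Accumulating errors & Six error quantities and a completed square per block
and step, then a bound on their averaged energy
& One triangle inequality and one scalar quadratic
(Eqs.~\ref{eq:bias} and~\ref{eq:quadratic})\\
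\bottomrule
\end{tabular}
\end{table}

\subsection{Limitations}

The result still concerns a fixed smoothing within the search subspace, and
the orders of the rate and of the floor are unchanged. The transverse bound
$\Lambda_3$ remains an assumption on the loss. We have not verified it, or
Eq.~\ref{eq:weak}, for any trained network.

\section{Conclusion}

The stationarity bound for PolyStep follows from an algebraic identity for
the softmax error, a derivative of the smoothing kernel, and the inequality
$(1-\bar\pi)G^2\leq\Gamma_T+\beta G$. This route gives the original theorem
with a smaller floor and weaker saturation hypotheses.

\appendix
\section{Proofs of the Companion Theorems}\label{app:companions}

Theorem~\ref{thm:main} does not depend on this appendix. Here we recover
Theorems~4.5, C.3, and~4.2 of \citet{le2026}, in that order.

\subsection{The Mean Direction for an Arbitrary Jitter Density}

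The one-step statement requires neither smoothness nor symmetry of $q$.

\begin{proposition}[Mean direction]
Let $q$ be any probability density supported in $[-\eta_{\max},\eta_{\max}]$,
and fix $x$ and $i$. Take the costs of Eq.~\ref{eq:costs} with $f_t=f$ and
$x_t=x$. Alternatively, take $C_{iv}=f(x+\varrho_v\iota_iu_{iv})$, where each
$\varrho_v$ is independent of $R_i$ and distributed as $\|Y\|$. Then
$Z=c\varepsilon$, $\E\sum_vC_{iv}u_{iv}=VZ\,\Phi_i(x)$, and
\[
 \|\E D_i+c\Phi_i(x)\|\leq
 \min\big\{\E[(1-\chi_i)s_i^2]+\E[\chi_is_i],\ 1+c\|\Phi_i(x)\|\big\}.
\]
\end{proposition}

\begin{proof}
Approximate $q$ in $L^1$ by smooth densities supported in a fixed compact
subset of $(-1,1)$. The profiles $\psi$ then converge in $L^1$ and have
supports in a fixed compact subset of $(0,\infty)$. Thus the kernels $m$
converge uniformly, and the laws of $Y$ converge in total variation, all
within a fixed ball. In Eq.~\ref{eq:stein}, both the function being
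differentiated and its gradient converge locally uniformly in $a$, so the
equation holds for $q$. The two substitutions in Lemma~\ref{lem:smoothing}
give $Z=c\varepsilon$ and $\E[C_{iv}u_{iv}]=Z\Phi_i(x)$ for either choice of
costs. Consequently $\E D_i+c\Phi_i(x)=\E[D_i-h_i]$. The first bound is
Lemma~\ref{lem:softmax}, and the second follows from $\|D_i\|\leq1$.
\end{proof}

The original version of the first bound multiplies $\E[(1-\chi_i)s_i^2]$ by
$\kappa_0$ and adds $\Pr(s_i>1)$.

\subsection{Infinite Schedules}

Suppose Assumption~\ref{asm:main} holds at every horizon with common
constants, $\sum_tr_t=\infty$, and $\sum_tr_t^2<\infty$. On each sample path,
the minimum over $t<T$ is at most the weighted average. Therefore
Theorem~\ref{thm:main} gives
\[
 \E\min_{t<T}\|g(x_t)\|^2\leq
 \frac{2\big(A_0+H_0\sum_{t\geq0}r_t^2\big)}{c\varepsilon(1-\bar\pi)S_T}
 +\frac{B}{(1-\bar\pi)^2},
\]
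and the first term tends to zero.

\subsection{Monotone Ridge Losses}

Shifting the coefficients, as in Lemma~\ref{lem:softmax}, also gives the ridge
theorem. The argument is a standard proof of Chebyshev's sum inequality.

\begin{proposition}[Ridge descent]
Let $f(x)=\varphi(a^\top x)$ with $\varphi:\R\to\R$ nondecreasing. In each
block, take any unit directions with sum zero, and average exact costs over
positive radii common to those directions. Then $a_i^\top D_i\leq0$, with
strict inequality if two costs in block $i$ differ. Hence
$f(x+\sum_i\ell_i\iota_iD_i)\leq f(x)$ whenever all $\ell_i\geq0$.
\end{proposition}

\begin{proof}
Put $\alpha_v=a_i^\top u_{iv}$ and let $\varrho_k$ be the radii. Then
$p_{iv}=W(\alpha_v)$, where $W(\alpha)$ is a positive multiple of
$\exp\big(-(K\varepsilon)^{-1}\sum_k\varphi(a^\top x+\varrho_k\alpha)\big)$
and so is nonincreasing. Since $\sum_v\alpha_v=0$,
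\[
 a_i^\top D_i=\sum_v\alpha_v\big(W(\alpha_v)-W(0)\big),
\]
and every term is nonpositive. If two costs differ, then
$W(\alpha_v)\neq W(0)$ for some $v$, and that term is negative. The last claim
follows from the monotonicity of $\varphi$.
\end{proof}

\end{document}
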